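# Monotonicity of Granger causality in the temporal resolution: exact conditions and sharp bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Granger causality of a time-varying system depends on how the recording is divided into windows. Luo et al. (2012) found that refining the division cannot decrease the cumulative or the average Granger causality, for a scalar first-order model whose regressors have constant second moments. We determine exactly when this principle holds for every behaviour of the target, and the exact size of its worst possible failure, in all dimensions. For regressions of any finite order, the two indices have different necessary and sufficient conditions, both weaker than the original hypothesis. For causality based on the whole past, with feedback allowed, the average index is monotone whenever the equation of the source is constant on each coarse window. For stable sources this condition is also necessary. If only the intrinsic dynamics of the source change, the worst failure is an explicit spectral integral. If its response to the target changes, coarse windows can show arbitrarily large causality where none exists. We also compute the worst failure of the cumulative index in this setting, which is positive for every stable source and every proper refinement.

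## Introduction

Granger causality measures how much the past of a source $y$ improves the linear prediction of a target $x$ (Granger, 1969; Geweke, 1982). When the system changes over time, one can fit a multivariate autoregressive (MVAR) model on each of several windows and combine the fits. Two combinations, the *cumulative* and the *average* Granger causality, were introduced in (Luo et al., 2012). Theorems B1 and B4 of that paper state that neither decreases when change-points are added. In this sense, a coarse model can hide causality but cannot create it.

Those theorems concern scalar series and one lag, and higher orders and dimensions were left for future work. They also assume that $x_t$ and $y_t$ have constant variances and a constant correlation. In an autoregression these moments depend on the coefficients, so the assumption generally fails when the coefficients vary. For example, in the stepwise simulation model of that paper the correlation changes sign with the coupling.

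Several neighbouring questions have been studied since. Inference for the local Granger causality of locally stationary processes was developed in (Liu et al., 2021). The effects of noise, filtering and subsampling were analysed in (Solo, 2015; Anderson et al., 2019). A monotonicity property with respect to the conditioning variables, rather than the windows, was given in (Cattafesta et al., 2026). The closest ideas come from information theory. Gaussian mutual information is convex in the noise covariance (see Diggavi and Cover, 2001), and directed information is convex in the forward channel when the feedback channel is fixed (Charalambous and Stavrou, 2016). Our Theorem C1 is a second-order counterpart of the latter fact. These convexity results keep the source fixed, and we know of no earlier necessary conditions or sharp bounds for the refinement of windows.

This paper has two goals:

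(1) To replace the hypothesis of (Luo et al., 2012) by necessary and sufficient conditions, for any order, dimension and set of conditioning variables.

(2) To solve the same problem for dynamical systems with feedback, where the moments of the regressors cannot be prescribed.

We reach both goals by computing the *defect*, the supremum of the coarse index minus the fine index over all behaviours of the target. Its four values are given in Eqs. (6)–(9), and the theorems are proved in Appendices A–D.

## Materials and Methods

*Change-point Sets and the Defect*

Let $x_t\in\mathbb R^d$ and $y_t\in\mathbb R^{d'}$, $1\le t\le T$, be centred series. Fix two change-point sets $S_1\subseteq S_2$. Throughout, $W$ denotes a window of $S_1$, $V$ a window of $S_2$, and $A$ either. Let $p_A$ be the fraction of time in $A$, and put $p_{V|W}=p_V/p_W$ for $V\subseteq W$.

On each window, $x_t$ is predicted by least squares with constant coefficients. Let $\Sigma_A$ and $\tilde\Sigma_A$ be the error covariances with and without the past of $y$. Using the determinant form of (Geweke, 1982), set

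$$F_A=\log\frac{\det\tilde\Sigma_A}{\det\Sigma_A},\qquad F^{(c,S)}=\log\frac{\det\sum_Ap_A\tilde\Sigma_A}{\det\sum_Ap_A\Sigma_A},\qquad F^{(a,S)}=\sum_Ap_AF_A, \tag{1}$$

where $A$ runs over the windows of $S$. The cumulative and average defects are

$$\Delta^e=\sup\big[F^{(e,S_1)}-F^{(e,S_2)}\big],\qquad e=c,a. \tag{2}$$

The range of the supremum is specified in each of the two settings below.

*Finite-order Setting*

Let $v_t$ collect finitely many lags of $y$. Let $u_t$ collect the other regressors, namely lags of $x$ and of any conditioning series. Let $M_A$ be the second-moment matrix of $(x_t,u_t,v_t)$ averaged over $t\in A$, assumed positive definite. Write $M[a|b]=M_{aa}-M_{ab}M_{bb}^{-1}M_{ba}$. Then $\tilde\Sigma_A=M_A[x|u]$ and $\Sigma_A=M_A[x|u,v]$. The regression of $v$ on $u$ has coefficient and error covariance

$$B_A=(M_A)_{vu}(M_A)_{uu}^{-1},\qquad \Gamma_A=M_A[v|u].$$

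As in (Luo et al., 2012), the moments of the regressors are prescribed. The supremum in (2) is over all $d$-dimensional responses $x_t$, treated as separate variables from the regressors.

*Full-history Setting*

Here the windows are fixed fractions of $[1,T]$ and $T\to\infty$. We write $\int$ for $\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$, and $z$ for both the backshift and $e^{-i\omega}$. We assume that $\zeta_t=(x_t,y_t)$ is quasi-stationary on each window (Ljung, 1999). That is, its second moments are uniformly bounded and, for every $h$,

$$\frac1{|V|}\sum_{t\in V}E\,\zeta_t\zeta_{t-h}^{\top}\longrightarrow\int e^{ih\omega}\Phi_V(\omega). \tag{3}$$

We require $\Phi_V$ to be continuous and positive definite. The same limit then holds on $W$ with $\Phi_W=\sum_{V\subseteq W}p_{V|W}\Phi_V$. Every model that switches finitely often between stable MVAR regimes with nonsingular noise satisfies (3), since its transients decay geometrically.

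Let first $T$ and then the order of the regressions tend to infinity. Then $\tilde\Sigma_A$ and $\Sigma_A$ become the errors of predicting $x_t$ from the whole past of $x$ and of $(x,y)$, in a stationary process with spectral density $\Phi_A$.

Only the equation of the source is prescribed:

$$D_V(z)y_t=C_V(z)x_t+\eta_t,\qquad t\in V. \tag{4}$$

Here $C_V,D_V$ are real matrix polynomials with $D_V(0)=I$. The noise $\eta_t$ has covariance $\Omega_V\succ0$ and is uncorrelated with $x_s$ for $s\le t$ and with $y_s$ for $s<t$. The $y$-equation of any MVAR model has this form, with $C_V(0)$ accounting for instantaneous correlation. The supremum in (2) is over all processes satisfying (3) and (4). The target may therefore be nonlinear or non-Gaussian, and its equation may change at every step.

A square matrix polynomial is *stable* if its determinant has no zeros in $|z|\le1$. The source is stable if every $D_V$ is. In that case we define its *feedback response* and its *intrinsic spectrum* by

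$$H_V=D_V^{-1}C_V,\qquad f_V=D_V^{-1}\Omega_V(D_V^{-1})^*,$$

and put $f_W=\sum_{V\subseteq W}p_{V|W}f_V$.

*A Measure of Heterogeneity*

For positive definite $n\times n$ matrices $X_W$ and $X_V$, $V\subseteq W$, define

$$J_W(X;L)=\log\det(LX_WL^*)-\sum_{V\subseteq W}p_{V|W}\log\det(LX_VL^*),\qquad J_W(X)=\max_LJ_W(X;L). \tag{5}$$

The maximum is over $\min(d,n)\times n$ matrices of full row rank, real in the finite-order setting and complex in the full-history setting. It is attained, because only the row space of $L$ matters. If $d\ge n$, one may take $L=I$.

## Results

*Exact Conditions at Finite Order*

Put $\hat\Gamma_W=\sum_{V\subseteq W}p_{V|W}\Gamma_V$. List the eigenvalues of all the matrices $\hat\Gamma_W^{-1}\Gamma_W$ together as $\lambda_1\ge\dots\ge\lambda_N$. Theorems B1 and B2 give

$$\Delta^c=\sum_{i=1}^{\min(d,N)}\log\lambda_i, \tag{6}$$

$$\Delta^a=\sum_Wp_WJ_W(\Gamma). \tag{7}$$

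The cumulative index is monotone for every response **if and only if** $B_V$ is constant on each coarse window. The average index is monotone for every response **if and only if** both $B_V$ and $\Gamma_V$ are.

Under the hypothesis of (Luo et al., 2012), with unit variances and correlation $c$, we have $B_V=c$ and $\Gamma_V=1-c^2$. Both of their theorems follow. A data set can be regarded as a deterministic process, so (6) and (7) also bound the empirical indices when $\Gamma$ is computed from sample moments.

*Average Causality in Systems with Feedback*

Suppose that the source equation (4) is constant on each coarse window. Then the full-history average index is monotone, whatever the target does (Theorem C1). No variance or correlation needs to be constant.

For a stable source, Theorem C4 gives the complete answer:

$$\Delta^a=\begin{cases}\displaystyle\sum_Wp_W\int J_W(f(\omega)),&\text{if }H_V\text{ is constant on each }W,\\[2mm] +\infty,&\text{otherwise.}\end{cases} \tag{8}$$

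This vanishes only when the source equation is constant on each coarse window. In the infinite case, arbitrarily large coarse values occur with targets that are never driven by $y$.

As an example, let a scalar source have autoregressive coefficient $\rho$ on the first half of the recording and $-\rho$ on the second, with unit noise and no feedback. Then $f_W=(1+\rho^2)/|1-\rho^2z^2|^2$. Merging the halves can therefore raise the average index by at most $\log(1+\rho^2)$, and this constant is optimal.

*Cumulative Causality in Systems with Feedback*

Let the source be stable and $S_1\ne S_2$. If $d=1$, $S_1$ has a single window $W$, and $H_V$ is constant, then

$$\Delta^c=\max_V\left\{\log\frac1{p_V}+\int\log\lambda_{\max}(f_V^{-1}f_W)\right\}>0. \tag{9}$$

In every other case $\Delta^c=+\infty$ (Theorem D1). Even for a source that never changes, (9) equals $\log(1/\min_Vp_V)$.

## Discussion

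*When Coarse Windows Create Causality*

Under the assumptions of (Luo et al., 2012), the two indices are both monotone. In a dynamical system only the average index retains this property, and whether it does so is decided by the source. Changes in the target cannot make the coarse value exceed the fine one. Changes in the intrinsic dynamics of the source can do so by a bounded amount. Changes in the reverse connection $x\to y$, however small, admit no bound that is uniform over targets.

*Scope of the Results*

The upper bounds (6) and (7) hold for every process and every finite $T$, but their sharpness refers to prescribed regressors. Eqs. (8) and (9) are population statements for long windows, without additional conditioning series. Their suprema are approached by stable Gaussian MVAR models that are static on each fine window, although the orders and condition numbers of these models need not stay bounded. We do not address sampling error or the converse of Theorem C1 for unstable sources.

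## Conclusions

We have computed the worst failure of monotonicity for the cumulative and average Granger causalities, both at finite order and with the full history. For a stable source, the full-history average index is monotone for every target precisely when the coarse windows respect the change-points of the source.

## Appendix A: Least squares under pooling

The matrices in this appendix are positive definite, real or Hermitian. Let $M=\sum_kp_kM_k$ be a convex combination with positive weights. The letters $a,b,c$ denote blocks of variables, and $c$ may be empty. The first identity is standard.

*Lemma A1. Let $B$ and $B_k$ be the regression coefficients of $b$ on $c$ under $M$ and $M_k$. Then*

$$M[b|c]=\sum_kp_kM_k[b|c]+\sum_kp_k(B_k-B)(M_k)_{cc}(B_k-B)^*.$$

*Proof.* Under $M_k$, the two terms of $b-Bc=(b-B_kc)+(B_k-B)c$ are orthogonal. Take second moments and average over $k$. □

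Define $I_M(a;b|c)=\log\det M[a|c]-\log\det M[a|b,c]$. This is symmetric in $a$ and $b$, since it equals $\log\det M[a|c]+\log\det M[b|c]-\log\det M[a,b|c]$.

*Lemma A2. For every $L$ of full row rank, $I_M(a;Lb|c)\le I_M(a;b|c)$. Equality holds for some such $L$ with $\min(\dim a,\dim b)$ rows. For that $L$,*

$$I_M(a;b|c)-\sum_kp_kI_{M_k}(a;b|c)\le\log\det(LM[b|c]L^*)-\sum_kp_k\log\det(LM_k[b|c]L^*). \tag{A1}$$

*If $a$ is scalar, then also, for every $k$,*

$$I_M(a;b|c)-I_{M_k}(a;b|c)\le\log\frac{LM[b|c]L^*}{p_k\,LM_k[b|c]L^*}. \tag{A2}$$

*Proof.* Removing regressors increases the error covariance, which gives the first claim. Equality holds if the row space of $L$ contains the rows of the coefficient of $b$ in the regression of $a$ on $(b,c)$. That coefficient has rank at most $\min(\dim a,\dim b)$. For this $L$, symmetry gives

$$I_M(a;b|c)=\log\det M[Lb|c]-\log\det M[Lb|a,c],$$

$$I_{M_k}(a;b|c)\ge\log\det M_k[Lb|c]-\log\det M_k[Lb|a,c].$$

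By Lemma A1, $M[Lb|a,c]\succeq\sum_kp_kM_k[Lb|a,c]$. Monotonicity and concavity of $\log\det$ now give (A1). Keeping only the $k$-th term of the sum gives (A2). □

*Lemma A3. If $X_W\succeq\sum_Vp_{V|W}X_V$, then $J_W(X;L)\ge0$. Moreover, $J_W(X)=0$ if and only if $X_V=X_W$ for all $V\subseteq W$.*

*Proof.* The function $\log\det$ is strictly increasing and strictly concave. Hence $J_W(X;L)\ge0$, with equality exactly when $LX_VL^*=LX_WL^*$ for all $V$. Every nonzero row vector is a row of some admissible $L$, so equality for all $L$ forces the quadratic forms to agree. □

## Appendix B: Monotonicity at finite order

*Cumulative Granger causality.*

*Theorem B1. In the finite-order setting, $\Delta^c$ is given by (6). It is zero if and only if $B_V$ is constant on each $W$.*

*Proof.* Let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of the series. Put $x=x_\tau$. For $j=1,2$, stack over the windows $A$ of $S_j$ to form

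$$U_j=(u_\tau1_{\tau\in A})_A,\qquad Y_j=(v_\tau1_{\tau\in A})_A.$$

Let $M$ denote second moments of these variables. Least squares separates over the windows, so $F^{(c,S_j)}=I_M(x;Y_j|U_j)$ and

$$G_1:=M[Y_1|U_1]=\bigoplus_Wp_W\Gamma_W,\qquad G_2:=M[Y_1|U_2]=\bigoplus_Wp_W\hat\Gamma_W.$$

By Lemma A2, choose $L$ with $\min(d,N)$ rows such that $I_M(x;LY_1|U_1)=F^{(c,S_1)}$. Since $Y_1$ is a linear function of $Y_2$,

$$F^{(c,S_1)}=\log\det(LG_1L^\top)-\log\det M[LY_1|x,U_1],$$

$$F^{(c,S_2)}\ge\log\det(LG_2L^\top)-\log\det M[LY_1|x,U_2].$$

Since $U_1$ is a linear function of $U_2$, we have $M[LY_1|x,U_2]\preceq M[LY_1|x,U_1]$. Therefore

$$F^{(c,S_1)}-F^{(c,S_2)}\le\log\frac{\det(LG_1L^\top)}{\det(LG_2L^\top)}. \tag{B1}$$

By eigenvalue interlacing, the maximum of the right side over $L$ is (6).

For sharpness, take a maximising $L$, with column blocks $L_W$. For $t\in W$ set

$$x_t=(L_Wv_t;\,0)+\delta\varepsilon_t, \tag{B2}$$

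where zeros pad the vector to dimension $d$ and $\varepsilon_t$ is independent standard noise. Then $M[x|U_j,Y_j]=\delta^2I$ and $M[x|U_j]=(LG_jL^\top\oplus0)+\delta^2I$. The two sides of (B1) agree in the limit $\delta\to0$.

Finally, Lemma A1 gives $\Gamma_W\succeq\hat\Gamma_W$, with equality exactly when $B_V=B_W$ for all $V\subseteq W$. □

*Average Granger causality.*

*Theorem B2. In the finite-order setting, $\Delta^a$ is given by (7). It is zero if and only if $(B_V,\Gamma_V)$ is constant on each $W$.*

*Proof.* Inequality (A1), applied to $M_W=\sum_Vp_{V|W}M_V$, gives $F_W-\sum_Vp_{V|W}F_V\le J_W(\Gamma)$.

For sharpness, use (B2) with $L_W$ attaining $J_W(\Gamma)$. For $A\subseteq W$ we get $\Sigma_A=\delta^2I$ and $\tilde\Sigma_A=(L_W\Gamma_AL_W^\top\oplus0)+\delta^2I$. The bound is thus attained on all windows as $\delta\to0$. The last statement follows from Lemmas A1 and A3. □

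*Remark.* We have not used Lemma B3 of (Luo et al., 2012), whose proof has a gap. The auxiliary function $\tilde V$ there is said to have maximum zero, but it is positive when the coefficients are near zero and the noise variances differ. Theorem B2 confirms their conclusion.

*A constant source equation does not suffice at finite order.*

Fix an order $q$ and $0<a<1$. With independent standard white noises, let

$$x_t=\pm a\,x_{t-q}+\sqrt{1-a^2}\,\varepsilon_t,\qquad y_t=x_{t-q}+\delta\varepsilon_t',$$

where the sign changes halfway through the recording, and let $T\to\infty$. On each half the order-$q$ causality from $y$ to $x$ is zero.

Different residue classes of $t$ modulo $q$ are independent, so only $x_{t-q}$ and $y_{t-q}$ matter in the pooled regression. After pooling, $x_{t-q}$ is uncorrelated with both $x_t$ and $y_{t-q}$, while $Ex_ty_{t-q}=a^2$. The pooled causality is therefore $-\log\big(1-a^4/(1+\delta^2)\big)$, which is unbounded. The full history in the next theorem thus cannot be replaced by the true order of the model.

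## Appendix C: Average Granger causality with the full history

Write $\Sigma\{N\}$ for the one-step prediction error covariance of a stationary process with continuous positive definite spectral density $N$. We use the Kolmogorov–Szegő formula (Wiener and Masani, 1957):

$$\log\det\Sigma\{N\}=\int\log\det N.$$

We also use a standard fact about autoregressions. If $N=P^{-1}\Lambda(P^{-1})^*$, with $P$ a stable polynomial and $P(0)=I$, then $\Sigma\{N\}=\Lambda$ and $N$ determines $P$.

*Monotonicity.*

*Theorem C1. Assume (3) and (4). If $(C_V,D_V,\Omega_V)$ is constant on each $W$, then $F^{(a,S_1)}\le F^{(a,S_2)}$. The source need not be stable.*

*Proof.* Under $\Phi_A$, let $\Omega'_A$ be the error covariance of predicting $y_t$ from $x_s$, $s\le t$, and $y_s$, $s<t$. Then $\det\Sigma\{\Phi_A\}=\det\Sigma_A\det\Omega'_A$. Also $\det\Phi_A=\det(\Phi_A)_{xx}\det\Phi_A[y|x]$. The Kolmogorov–Szegő formula gives the representation of (Geweke, 1982):

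$$F_A=\log\det\Omega'_A-\int\log\det\Phi_A[y|x]. \tag{C1}$$

Each condition on $\eta_t=D_Vy_t-C_Vx_t$ in (4) is a linear equation in finitely many second moments of $\zeta$. Such equations survive averaging over $V$ and the limit (3), because a fixed shift of the window changes an average by $O(1/T)$. They therefore hold under $\Phi_V$, and so $\Omega'_V=\Omega_V$.

By hypothesis the equations are the same for all $V\subseteq W$. They hold under $\Phi_W$ too, so $\Omega'_W=\Omega_V$. Hence

$$F_W-\sum_Vp_{V|W}F_V=\int\Big(\sum_Vp_{V|W}\log\det\Phi_V[y|x]-\log\det\Phi_W[y|x]\Big).$$

The integrand is nonpositive by Lemma A1 and the concavity of $\log\det$. □

*Test models.*

From now on the source is stable. Put $\chi=\prod_V\det D_V$. This polynomial has no zeros in $|z|\le1$, and every $\chi H_V$ is a polynomial.

For each $W$, let $K_W$ be $z\chi$ times a real $d\times d'$ matrix polynomial. For each $V$, let $P_V$ be a real stable $d\times d$ polynomial with $P_V(0)=I$. A *test model* consists of (4) and

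$$P_V\big[x_t-K_W(y_t-H_Vx_t)\big]=\varepsilon_t,\qquad t\in V\subseteq W. \tag{C2}$$

Here $\varepsilon$ and $\eta$ are independent Gaussian white noises, and $\varepsilon_t$ has covariance $\Lambda_V\succ0$. This way of closing a loop is the usual parametrisation of stabilising controllers (Youla et al., 1976). Put $N_V=P_V^{-1}\Lambda_V(P_V^{-1})^*$ and $N_W=\sum_Vp_{V|W}N_V$.

*Lemma C2. A test model is a stable finite-order MVAR model on each $V$. Its stationary solution there is $x=K_Ww+P_V^{-1}\varepsilon$, where $w=y-H_Vx=D_V^{-1}\eta$. Moreover,*

$$\Sigma_A=\Sigma\{N_A\},\qquad\tilde\Sigma_A=\Sigma\{K_Wf_AK_W^*+N_A\} \tag{C3}$$

*for $A=V$, and also for $A=W$ if $H_V$ is constant on $W$.*

*Proof.* Omitting subscripts, the autoregressive polynomial is

$$\begin{pmatrix}P+PKH&-PK\\-C&D\end{pmatrix}.$$

Its first block row is $(I,0)$ at $z=0$. Taking the Schur complement of $D$ shows that its determinant is $\det P\det D$. This proves stability, and the solution is read off from (4) and (C2).

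Put $\nu=x-Kw$. The filter $(x,y)\mapsto(\nu,w)$ is causal and stable, and so is its inverse $x=\nu+Kw$, $y=w+Hx$. The two pairs thus have the same past. Since $K(0)=0$, the difference $x_t-\nu_t$ lies in that past.

The spectral density of $(\nu,w)$ is $N_A\oplus f_A$. For $A=W$, this uses the fact that the filter is the same on all $V\subseteq W$. Both formulas in (C3) follow. □

*Lemma C3. Let $\Psi(\omega,L)$ be a continuous real function of $\omega\in[-\pi,\pi]$ and of a complex $r\times d'$ matrix $L$ of rank $r$. Suppose that it depends on $L$ only through the row space, and that $\Psi(-\omega,\bar L)=\Psi(\omega,L)$. Then $\int\max_L\Psi(\omega,L)$ is the supremum of $\int\Psi(\omega,L(z))$ over real matrix polynomials $L(z)$ of rank $r$ almost everywhere.*

*Proof.* The row spaces form a compact set, so $\Psi$ is bounded, and it is continuous in $\omega$ uniformly in $L$. Given $\epsilon>0$, there is therefore a step function $L(\omega)$ on $[0,\pi]$ that is everywhere within $\epsilon$ of the maximum. Extend it by $L(-\omega)=\overline{L(\omega)}$.

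Its Fejér means have real coefficients and converge to it away from the jumps. They eventually have rank $r$ at one point, and hence at all but finitely many points. The integrals converge by bounded convergence. Multiplying a Fejér mean by a power of $z$ makes it a polynomial without changing its row space. □

*The exact defect.*

*Theorem C4. In the full-history setting, let the source be stable.*

*(i) If $H_V$ is constant on each $W$, then $\Delta^a=\sum_Wp_W\int J_W(f)$.*

*(ii) Otherwise, there are test models with $F^{(a,S_2)}=F^{(c,S_2)}=0$ for which $F^{(a,S_1)}$ and $F^{(c,S_1)}$ are arbitrarily large.*

*(iii) $\Delta^a=0$ if and only if $(C_V,D_V,\Omega_V)$ is constant on each $W$.*

*Proof of (i).* Take any process satisfying (3) and (4). Fix $W$, let $H$ be the common feedback response, and put $w=y-Hx$. Then $\Phi_A[w|x]=\Phi_A[y|x]$.

As in the proof of Theorem C1, under $\Phi_V$ the variable $\eta_t$ is orthogonal to the past, so $\eta$ is white with covariance $\Omega_V=\Omega'_V$. Thus $w=D_V^{-1}\eta$ has density $f_V$, and $\log\det\Omega'_V=\int\log\det f_V$.

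Under $\Phi_W$, the process $w$ has density $f_W$. The span of the regressors defining $\Omega'_W$ contains $y_t-w_t$ and the past of $w$. Hence $\Omega'_W\preceq\Sigma\{f_W\}$. Substituting into (C1) gives

$$F_V=\int I_{\Phi_V}(x;w),\qquad F_W\le\int I_{\Phi_W}(x;w). \tag{C4}$$

Applying (A1) at each frequency yields $F_W-\sum_Vp_{V|W}F_V\le\int J_W(f)$.

For sharpness, let $L(z)$ be a real polynomial with $\min(d,d')$ rows and full row rank almost everywhere. Take $K_W=z\chi\,(L;0)$, $P_V=I$ and $\Lambda_V=\delta^2I$. With $\phi_A=|\chi|^2Lf_AL^*$, Eq. (C3) gives

$$F_W-\sum_Vp_{V|W}F_V=\int\Big(\log\det(\phi_W+\delta^2I)-\sum_Vp_{V|W}\log\det(\phi_V+\delta^2I)\Big).$$

The integrand is nonnegative, and it tends almost everywhere to $J_W(f;L(z))$ as $\delta\to0$. Fatou's lemma and Lemma C3 give the matching lower bound, since $L$ can be chosen separately on each $W$.

*Proof of (ii).* Choose $V_1,V_2$ in the same $W$ and an entry $(i,j)$ such that $h_k=(H_{V_k})_{ij}$ satisfy $h_1\ne h_2$. Then $g=\chi(h_2-h_1)$ is a nonzero polynomial. Choose $\rho>0$ so small that $Q=1+\rho zg$ is stable. We have $\int\log|Q|=0$ and $\int|Q|^2>1$, so $\log|Q|$ takes negative values, and

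$$\kappa:=\int\log\max(1,|Q|^{-2})>0.$$

Take $K=0$ on all windows, and let the coordinates of $x$ be independent. Let $e$ be standard white noise. Set $x_j=\lambda e$ on $V_1$ and $Q^nx_j=\lambda e$ on $V_2$. In all other cases let the coordinates be standard white noises. By (C3), $\tilde\Sigma_V=\Sigma_V$ for every $V$, so both fine indices vanish.

The pooled spectrum of $x$ on $W$ is diagonal. Its $j$-th entry is at least $p_0\lambda^2\max(1,|Q|^{-2n})$, where $p_0=\min_Vp_V$. Therefore

$$(\tilde\Sigma_W)_{jj}\ge p_0\lambda^2e^{n\kappa}.$$

We now construct one predictor that works in both regimes. Put

$$\beta=\rho z\chi\,(1+Q+\dots+Q^{n-1}),$$

so that $\beta(0)=0$ and $\beta(h_2-h_1)=Q^n-1$. Then $x_j+\beta(y_i-h_1x_j)$ is the error of a fixed predictor of $x_j$ from the joint past.

On $V_k$, $y_i$ equals $h_kx_j$ plus an independent term whose law does not involve $\lambda$. Up to such terms, the prediction error is $x_j=\lambda e$ on $V_1$ and $Q^nx_j=\lambda e$ on $V_2$. The other windows do not involve $\lambda$. Hence, for fixed $n$ and $\lambda\to\infty$,

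$$(\Sigma_W)_{jj}\le\lambda^2+O(1).$$

If $X\succeq Y\succ0$, then $\det X/\det Y\ge X_{jj}/Y_{jj}$, because all eigenvalues of $Y^{-1}X$ are at least one. It follows that $F_W$ and $F^{(c,S_1)}$ both have lower limit at least $n\kappa+\log p_0$ as $\lambda\to\infty$. Finally, $F^{(a,S_1)}\ge p_WF_W$, and $n$ is arbitrary.

*Proof of (iii).* By (i), (ii), Lemma A3 and continuity, $\Delta^a=0$ exactly when $(H_V,f_V)$ is constant on each $W$. The density $f_V$ determines $D_V$ and $\Omega_V$, and then $C_V=D_VH_V$. □

## Appendix D: Cumulative Granger causality with the full history

*Theorem D1. In the full-history setting, let the source be stable and $S_1\ne S_2$. If $d=1$, $S_1$ has one window, and $H_V$ is constant, then $\Delta^c$ is given by (9). Otherwise $\Delta^c=+\infty$.*

*Proof.* By Theorem C4(ii), we may assume that $H_V$ is constant on each $W$. In the test models below, unspecified coordinates of $x$ are independent standard white noises, which do not affect the indices. There are three cases.

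*Case 1: one coarse window and $d=1$.* Here $F^{(c,S_1)}=F_W$. A ratio of sums is at least the smallest of the individual ratios, so $F^{(c,S_2)}\ge\min_VF_V$. By (C4) and (A2), for every $V$,

$$F_W-F_V\le\log\frac1{p_V}+\int\log\lambda_{\max}(f_V^{-1}f_W).$$

This proves the upper bound. The right side is positive, since $f_W\succ p_Vf_V$.

For sharpness, fix a window $V_0$, a nonzero real polynomial row $L(z)$, and $\epsilon>0$. Choose a real polynomial $g$ with $\int\log|g|<0$ and with $|g|>1$ on a set $E$ of normalised measure at least $1-\epsilon$. To obtain $g$, take a positive even continuous function that equals $2$ on $E$ and has negative logarithmic mean. Approximate it uniformly by a cosine polynomial, and multiply by a power of $z$.

Take $K_W=z\chi g^nL$ and $P_V=1$. Let $\Lambda_{V_0}=1$, and $\Lambda_V=\delta^2$ for $V\ne V_0$. Put $\phi_A=|\chi|^2Lf_AL^*$. For $V\ne V_0$, as $\delta\to0$,

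$$\Sigma_V\to0,\qquad\tilde\Sigma_V\to\exp\int\log(|g|^{2n}\phi_V).$$

The last quantity tends to zero as $n\to\infty$, whereas $\tilde\Sigma_{V_0}\ge\Sigma_{V_0}=1$. Consequently, as $n\to\infty$,

$$\lim_{\delta\to0}\big[F^{(c,S_1)}-F^{(c,S_2)}\big]=\int\log\frac{1+|g|^{2n}\phi_W/p_{V_0}}{1+|g|^{2n}\phi_{V_0}}+o(1).$$

The integrand is nonnegative. Almost everywhere on $E$, it tends to the bounded function $\log\big(Lf_WL^*/(p_{V_0}Lf_{V_0}L^*)\big)$. Apply Fatou's lemma, let $\epsilon\to0$, and optimise over $L$ by Lemma C3. Maximising over $V_0$ gives (9).

In the remaining cases, let $s=z\chi w_1$, where $w_1$ is the first coordinate of $w$. Its spectral densities $\phi_A$ are bounded above and below by positive constants.

*Case 2: at least two coarse windows.* Choose a $W$ that is divided by $S_2$. With $\varepsilon_1$ standard white noise, set

$$x_1=s+(1\mp z/2)^{-n}\varepsilon_1,$$

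using the upper sign on one fine window of $W$ and the lower sign on the others.

Let $\gamma_\pm=-\log|1\mp z/2|^2$ and $\gamma=\max(\gamma_+,\gamma_-)$. The functions $\gamma_\pm$ are positive exactly on the disjoint arcs $\pm\cos\omega>1/4$, and both are negative near $\omega=\pi/2$. Put $\alpha=\int\max(\gamma_\pm,0)>0$. Then $\int\max(\gamma,0)=2\alpha$, while $\alpha':=\int\gamma<2\alpha$.

By (C3), the errors for the first coordinate satisfy, for $V\subseteq W$,

$$\Sigma_V=1,\qquad\tilde\Sigma_V\asymp e^{n\alpha},\qquad\Sigma_W\asymp e^{n\alpha'},\qquad\tilde\Sigma_W\asymp e^{2n\alpha},$$

with constants independent of $n$. Outside $W$, let $x_1$ be white noise of variance $e^{3n\alpha/2}$. This variance dominates both sums in $F^{(c,S_2)}$, so $F^{(c,S_2)}\to0$. On the other hand,

$$F^{(c,S_1)}\ge n\big(2\alpha-\max(\alpha',3\alpha/2)\big)-O(1)\to\infty.$$

*Case 3: one coarse window and $d\ge2$.* Let $Q=1-z/2$, and let $\varepsilon_1,\varepsilon_2$ be independent standard white noises. On one fine window set

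$$x_1=s+Q^{-n}\varepsilon_1,\qquad x_2=s+2^{-n}\varepsilon_2.$$

On the other fine windows, exchange the two coordinates. Then $\sum_Vp_V\Sigma_V\succeq(\min_Vp_V)I$.

On the chosen window, $x_2$ has bounded variance. Furthermore,

$$Q^n(x_1-x_2)+x_2=s+\varepsilon_1+2^{-n}(1-Q^n)\varepsilon_2$$

is the error of a predictor of $x_1$ from the past of $x$. Its variance is bounded in $n$, because $|Q|\le3/2$. The same argument applies on the other windows. Thus every $\tilde\Sigma_V$ is bounded, and $F^{(c,S_2)}=O(1)$.

Finally, (C3) gives

$$F^{(c,S_1)}=F_W\ge\int\log\Big(1+\frac{\phi_W}{|Q|^{-2n}+4^{-n}}\Big).$$

This tends to infinity, since $|Q|>1$ on an arc. □

## References

Anderson, B.D.O., Deistler, M., Dufour, J.-M., 2019. On the sensitivity of Granger causality to errors-in-variables, linear transformations and subsampling. Journal of Time Series Analysis 40, 102-123.

Cattafesta, L., Dawson, S.T.M., Srivastava, A., 2026. Correlation-induced suppression of Granger causality and Gaussian transfer entropy. arXiv:2610.32867.

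Charalambous, C.D., Stavrou, P.A., 2016. Directed information on abstract spaces: properties and variational equalities. IEEE Transactions on Information Theory 62. arXiv:1302.3971.

Diggavi, S.N., Cover, T.M., 2001. The worst additive noise under a covariance constraint. IEEE Transactions on Information Theory 47, 3072-3081.

Geweke, J., 1982. Measurement of linear dependence and feedback between multiple time series. Journal of the American Statistical Association 77, 304-313.

Granger, C.W.J., 1969. Investigating causal relations by econometric models and cross-spectral methods. Econometrica 37, 424-438.

Liu, Y., Taniguchi, M., Ombao, H., 2021. Statistical inference for local Granger causality. arXiv:2103.00209.

Ljung, L., 1999. System Identification: Theory for the User, 2nd ed. Prentice Hall.

Luo, Q., Lu, W., Cheng, W., Valdes-Sosa, P.A., Wen, X., Ding, M., Feng, J., 2012. Spatio-temporal Granger causality: a new framework. arXiv:1210.3889.

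Solo, V., 2015. State space methods for Granger-Geweke causality measures. arXiv:1501.04663.

Wiener, N., Masani, P., 1957. The prediction theory of multivariate stochastic processes, I. Acta Mathematica 98, 111-150.

Youla, D.C., Jabr, H.A., Bongiorno, J.J., 1976. Modern Wiener-Hopf design of optimal controllers, Part II: the multivariable case. IEEE Transactions on Automatic Control 21, 319-338.
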